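\documentclass[review]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\biboptions{authoryear}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}

\title{Distribution-Free Mixed-Integer Linear Programming Approximations of Near-Optimal Size for the Stochastic Knapsack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how large a mixed-integer linear program must be to approximate the static stochastic knapsack problem, in which items with random weights are selected and the expected overflow is penalised. For normal weights, Rossi, Prestwich and Tarim showed that accuracy $\varepsilon$ is reached with $O(\varepsilon^{-1/2})$ segments for the loss function and $\Theta(\varepsilon^{-2})$ segments for a square root. For other distributions their model is a heuristic. We remove the normality assumption and reduce the size at the same time. For arbitrary independent weights with finite variances, $O(\varepsilon^{-2/3}\log(1/\varepsilon))$ constraints and auxiliary variables suffice, whatever the number of items. Here $\varepsilon$ is measured in units of the penalty rate times the largest standard deviation of a knapsack. The error on each knapsack can moreover be made proportional to its own standard deviation. For this guarantee we prove that the exponent $2/3$ is optimal among models with polynomially bounded integer item coefficients. The size falls to $O(\log^2(1/\varepsilon))$ for normal weights, and the approach accommodates a correlated normal component.
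\end{abstract}

\end{frontmatter}

\section{Introduction}

The knapsack problem \citep{Dantzig} asks for a most valuable set of items that fits in a given capacity. In the Static Stochastic Knapsack Problem (SSKP) the weights are random, the items are chosen before any weight is seen, and each unit of overflow costs $c$. The difficulty in modelling this problem is that each of the $2^n$ knapsacks has its own weight distribution, and hence its own loss function.

Under normal weights, the mean and the variance identify that distribution. \cite{RPT} use this fact to build a mixed-integer linear programming (MILP) model. Let $S_{\max}$ bound the standard deviation of a knapsack weight, and let $\tau=\varepsilon/(2cS_{\max})$. Their global $\varepsilon$-accuracy result (their Lemma 5) gives absolute error $\varepsilon$ with $O(\tau^{-1/2})$ segments for the loss function and $\Theta(\tau^{-2})$ segments for the square root of the variance. For other distributions they match two moments. Since two moments do not determine the loss, no number of segments makes the resulting error vanish.

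Our contributions are the following.
\begin{itemize}
\item We prove global $\varepsilon$-accuracy for \emph{all} independent weights with finite variances, with a model of size $O(\tau^{-2/3}\log(1/\tau))$ (Theorem \ref{thm:main} and Corollary \ref{cor:global}). The weights may be discrete or heavy-tailed, and may differ in law from item to item. The implied constant is absolute.
\item The same model has error at most $\max\{\tau S,\tau^2S_{\max}\}$ on the expected overflow of every knapsack with standard deviation $S$. We show that this guarantee requires $\Omega(\tau^{-2/3}/\log(1/\tau))$ constraints in any model whose item coefficients are polynomially bounded integers (Theorem \ref{thm:lower}).
\item For the distributions in the test bed of \cite{RPT} we obtain smaller models (Theorem \ref{thm:smooth}). The size is $O(\log^2(1/\tau))$ for normal weights and $\tau^{-o(1)}$ for lognormal weights. For gamma weights with coefficient of variation $c_v$ it is $\tau^{-c_v^2/(1+c_v^2)-o(1)}$.
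\item A multivariate normal component can be added to the weights at the price of one convex quadratic constraint. This covers the correlated setting of \cite{RPT}.
\end{itemize}

Section \ref{sec:lit} reviews earlier work and Section \ref{sec:sskp} fixes notation. Section \ref{sec:background} gives background on trigonometric approximation. Section \ref{sec:milp} develops the model and proves its accuracy. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:conclusions} concludes.

\section{Literature review}\label{sec:lit}

The SSKP with a linear penalty was studied by \cite{KSH}, \cite{MGR} and \cite{Fortz}. The last two works give exact algorithms based on branching and cut generation. Our concern is with models that are written down in advance and have a proven error bound.

Piecewise linearisation of the loss function of one fixed random variable is treated by \cite{Rossi2014} for the normal law and by \cite{Takazawa} for general laws. \cite{RPT} let the standard deviation be a decision variable. Under normality, general tools can shrink their model. The standard deviation is a Euclidean norm, so it can be approximated with $O(n\log(1/\tau))$ linear constraints \citep{BTN}. Formulations of logarithmic size with binary variables are also known for quadratic terms \citep{BHH}. These tools do not address the convolution of non-normal weights.

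For generic weights, the standard model with a guarantee is the sample average approximation. The analysis of \cite{KSH} calls for a number of scenarios proportional to $n$ and to the inverse square of the accuracy. Scenarios can be reweighted by $\ell_1$ sparsification, where the recent bound of \cite{RR} has essentially the same form. Our bound has no factor $n$, and its exponent is $2/3$ instead of $2$.

The closest work in method is that of \cite{LD}. They approximate a utility function by a sum of $\mathrm{poly}(1/\varepsilon)$ exponentials. They then use the fact that the log-modulus and the argument of each expected exponential are additive over independent items, and run a dynamic program on the rounded values. We borrow this encoding. A different additive encoding is due to \cite{LY}, and characteristic functions are used for chance constraints by \cite{YLH}. What is new here is the optimal order of the number of additive quantities, for an unbounded loss and under a variance assumption alone, together with an MILP of that size up to a logarithm.

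We also draw on three other ideas. First, a periodic function with a kink can be approximated to within $O(K^{-3/2})$ by $K$ well-chosen frequencies \citep{Ismagilov,Maiorov,DT}. Second, we evaluate exponentials digit by digit, in the spirit of \cite{Volder}. Third, our lower bound starts from the projection argument for deterministic linear sketches, due to Gluskin and Ganguly \citep[see][]{NNW}. That argument gives a real vector in the kernel of a matrix, whereas we need the difference of two knapsacks.

\section{The Static Stochastic Knapsack}\label{sec:sskp}

There are $n$ items and a capacity $C$. Item $j$ has expected value $r_j$ and a random weight $\omega_j$ with mean $\mu_j$ and finite variance $\sigma_j^2$. Except in Section \ref{sec:mvn}, the weights are independent. Write $y^+\triangleq\max(y,0)$, and for $\bm x\in\{0,1\}^n$ let
\[
\mathcal L(\bm x)\triangleq\E(\bm\omega'\bm x-C)^+,\qquad
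Z(\bm x)\triangleq\bm r'\bm x-c\,\mathcal L(\bm x),
\]
where $c>0$. The SSKP is to find $Z^\star\triangleq\max_{\bm x}Z(\bm x)$. A salvage value can be absorbed into $\bm r$ and $c$ \citep[Section 3]{RPT}. Table \ref{tab:symbols} lists the remaining notation.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
$S(\bm x)$ & standard deviation of $\bm\omega'\bm x$\\
$S_{\max}$ & $\max_{\bm x}S(\bm x)$, assumed positive; in Section \ref{sec:milp} any upper bound will do\\
$\tau$ & relative tolerance, $0<\tau\le 1/2$\\
$S_0$ & absolute tolerance, $0<S_0\le\tau S_{\max}$\\
$P(\bm x)$ & expected overflow as computed by a model\\
$\ii$ & imaginary unit
\end{tabular}
\caption{Notation}\label{tab:symbols}
\end{table}

\begin{definition}[Model]
A \emph{model} is a system of linear constraints in $\bm x$, a real variable $P$, and auxiliary continuous or integer variables, such that for each $\bm x\in\{0,1\}^n$ there is a least feasible value $P(\bm x)$ of $P$. Its \emph{size} is the number of constraints and auxiliary variables, not counting $\bm x\in\{0,1\}^n$. It is \emph{$(\tau,S_0)$-accurate} if
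\begin{equation}\label{eq:accurate}
|P(\bm x)-\mathcal L(\bm x)|\le\max\{\tau S(\bm x),\,S_0\}\qquad\text{for all }\bm x\in\{0,1\}^n.
\end{equation}
\end{definition}

The weakest case, $S_0=\tau S_{\max}$, is the absolute criterion of \cite{RPT}, and their model has size $\Theta(\tau^{-2})$.

\section{Formal background on sparse trigonometric approximation}\label{sec:background}

A \emph{cosine polynomial} is a finite linear combination of the functions $\cos(2\pi kv)$, $k=0,1,2,\dots$. The following result belongs to the theory developed by \cite{Ismagilov}, \cite{Maiorov} and \cite{DT}. A proof of this form of it is given in \ref{app:sparse}.

\begin{lemma}\label{lem:sparse}
There is an absolute constant $\gamma\ge1$ with the following property. Let $f(v)=\sum_{k\ge0}c_k\cos(2\pi kv)$ with $|c_k|\le k^{-2}$ for $k\ge1$, and let $K\ge1$ be a power of two. Then there is a cosine polynomial $\tilde f$ with at most $3K$ non-constant terms such that $\|f-\tilde f\|_\infty\le\gamma K^{-3/2}$.
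\end{lemma}

The next notion will play the role that linearisation parameters play in the normal case.

\begin{definition}[Rule]
A \emph{rule} consists of frequencies $t_1,\dots,t_N$, closed intervals $I_1,\dots,I_D$ covering $\mathbb R$, and affine functions $g_1,\dots,g_D$ on $\mathbb R^{1+N}$. It is \emph{$\tau$-accurate} for a random variable $U$ if
\[
\bigl|\E U^+-g_e(\E U,\E\cos t_1U,\dots,\E\cos t_NU)\bigr|\le\tau\qquad\text{whenever }\E U\in I_e.
\]
Its \emph{weight} is the least $\Gamma\ge1$ such that, in each $g_e$, the absolute values of the coefficients of the last $N$ arguments sum to at most $\Gamma$.
\end{definition}

\section{MILP-based solution methods for the SSKP}\label{sec:milp}

We first construct one rule that is accurate for every distribution of variance at most one. We then turn rules into models.

\subsection{A distribution-free rule}

Lemma \ref{lem:sparse} does not suffice by itself. The function $y^+$ is not periodic, and both the mean and the tails of $U$ may lie far from its kink. Using one long period multiplies the error by that period. We therefore use all dyadic periods, and concentrate the error of each in a region that $U$ rarely visits. The building block is
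\[
q(v)\triangleq\dist(v,\mathbb Z)^2=\frac1{12}+\sum_{k\ge1}\frac{(-1)^k}{\pi^2k^2}\cos(2\pi kv).
\]

\begin{lemma}\label{lem:local}
For every power of two $K\ge1$ and every integer $L\ge0$ there is a cosine polynomial $p$ with at most $(2L+1)(3K+1)$ terms such that
\[
|q(v)-p(v)|\le\gamma K^{-3/2}\sin^{2L}(\pi v)\qquad\text{for all }v\in\mathbb R.
\]
\end{lemma}

\begin{proof}
Let $s=\sin\pi v$. The Taylor series of $\arcsin^2$ gives
\[
q(v)=\pi^{-2}\arcsin^2s=\sum_{l\ge1}\alpha_ls^{2l},\qquad
\alpha_l=\frac{4^l}{2\pi^2l^2\binom{2l}{l}}.
\]
The $\alpha_l$ are positive and summable. They decrease, because $\alpha_{l+1}/\alpha_l=4l^2/((2l+1)(2l+2))$. Write
\[
q(v)=\sum_{l=1}^L\alpha_ls^{2l}+s^{2L}f(v),\qquad f(v)\triangleq\sum_{l\ge1}\alpha_{l+L}s^{2l}.
\]
For $k\ge1$, the coefficient of $\cos(2\pi kv)$ in $s^{2l}$ is $2(-1)^k4^{-l}\binom{2l}{l+k}$, whose sign does not depend on $l$. Since $\alpha_{l+L}\le\alpha_l$, the $k$-th cosine coefficient of $f$ is no larger in absolute value than that of $q$. So Lemma \ref{lem:sparse} applies to $f$.

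Take $p=\sum_{l=1}^L\alpha_ls^{2l}+s^{2L}\tilde f$. Then $q-p=s^{2L}(f-\tilde f)$, which gives the error bound. Every frequency of $p$ lies within $L$ of zero or of a frequency of $\tilde f$, which gives the number of terms.
\end{proof}

\begin{lemma}\label{lem:dyadic}
For integers $0\le\nu\le\nu'$ and all real $y$,
\[
0\le|y|-2^\nu\Bigl(\tfrac14-q\bigl(2^{-\nu}y-\tfrac12\bigr)\Bigr)-\sum_{\ell=\nu+1}^{\nu'}2^\ell q(2^{-\ell}y)\le2^{-\nu'}y^2 .
\]
\end{lemma}

\begin{proof}
The function $F_\ell(y)\triangleq2^\ell(\frac14-q(2^{-\ell}y-\frac12))$ has period $2^\ell$ and equals $|y|-2^{-\ell}y^2$ for $|y|\le2^\ell$. Hence $F_\ell-F_{\ell-1}$ has period $2^\ell$ and equals $2^{-\ell}y^2$ for $|y|\le2^{\ell-1}$. It is therefore $2^\ell q(2^{-\ell}y)$, and the middle expression telescopes to $|y|-F_{\nu'}(y)$. For $|y|\le2^{\nu'}$ this equals $2^{-\nu'}y^2$. For larger $|y|$ it lies between $0$ and $|y|\le2^{-\nu'}y^2$, since $0\le F_{\nu'}\le2^{\nu'-2}$.
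\end{proof}

\begin{lemma}\label{lem:rule}
There is a rule with $N=O(\tau^{-2/3})$, $D=O(\log(1/\tau))$ and $\Gamma=\tau^{-O(1)}$ that is $\tau$-accurate for every random variable of variance at most one.
\end{lemma}

\begin{proof}
Let $m=\E U$. Since $\E U^+=(m+\E|U|)/2$, it suffices to approximate $\E|U|$ within $2\tau$. Put $J=\lceil\log_2(1/\tau)\rceil$ and $K=(500\gamma/\tau)^{2/3}$.

On the two half-lines $|m|\ge2^{J-1}$ we use $|m|$, because
\[
0\le\E|U|-|m|\le\sqrt{m^2+1}-|m|\le 2^{-J}\le\tau.
\]
The remaining intervals are $|m|\le1/2$, to which we assign $\nu=0$, and the two intervals $2^{\nu-2}\le|m|\le2^{\nu-1}$ for each $\nu=1,\dots,J$.

For $\ell=0,\dots,3J$, let $K_\ell$ be the least power of two not below $\max\{1,2^{-\ell/3}K\}$. Let $p_\ell$ be the polynomial of Lemma \ref{lem:local} with parameters $K_\ell$ and $L=5\ell$. Given $\nu$, set $v_\nu=2^{-\nu}U-\frac12$, and $v_\ell=2^{-\ell}U$ for $\ell>\nu$. We estimate $\E|U|$ by
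\begin{equation}\label{eq:estimate}
2^\nu\bigl(\tfrac14-\E p_\nu(v_\nu)\bigr)+\sum_{\ell=\nu+1}^{3J}2^\ell\,\E p_\ell(v_\ell).
\end{equation}

\emph{Size.} The shift by $\frac12$ only changes signs of coefficients. So \eqref{eq:estimate} is affine in the numbers $\E\cos(2\pi k2^{-\ell}U)$, where $k$ is a frequency of $p_\ell$. Their number is at most
\[
\sum_{\ell=0}^{3J}(10\ell+1)(3K_\ell+1)=O(K+J^2)=O(\tau^{-2/3}).
\]
Each coefficient of $p_\ell$ has absolute value at most $2\|p_\ell\|_\infty\le 2\gamma+1$. Hence $\Gamma=O(8^JN)=\tau^{-O(1)}$.

\emph{Error.} Let $\ell\ge\max\{\nu,1\}$. By the choice of intervals, $\E v_\ell$ is within $1/4$ of an integer. If $|U-m|\le2^\ell/12$, then $v_\ell$ is within $1/3$ of an integer, so $\sin^2(\pi v_\ell)\le3/4$. Chebyshev's inequality and $(3/4)^5<1/4$ give
\[
\E\sin^{10\ell}(\pi v_\ell)\le(3/4)^{5\ell}+144\cdot4^{-\ell}\le145\cdot4^{-\ell}.
\]
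This bound is trivial for $\ell=0$. Replacing every $p_\ell$ by $q$ in \eqref{eq:estimate} therefore changes it by at most
\[
\sum_{\ell\ge0}2^\ell\cdot\gamma K^{-3/2}2^{\ell/2}\cdot145\cdot4^{-\ell}\le500\gamma K^{-3/2}=\tau.
\]
By Lemma \ref{lem:dyadic}, the resulting expression differs from $\E|U|$ by at most $8^{-J}\E U^2\le8^{-J}(1+4^{J-1})\le\tau$.
\end{proof}

The rule depends only on $\tau$, so it can be tabulated once for all instances.

\subsection{Item weights following generic distributions}\label{sec:model}

Fix a rule of weight $\Gamma$. Let $H\triangleq\lceil\log_2(S_{\max}/S_0)\rceil$, and define scales $s_h\triangleq2^{-h}S_{\max}$ for $h=0,\dots,H$. The model selects a scale close to $S(\bm x)$ and applies the rule to
\[
U_h(\bm x)\triangleq(\bm\omega'\bm x-C)/s_h .
\]
Let $b$ be the least positive integer with $(2b+13)2^{-b}\le\tau/(4\Gamma)$, so that $b=O(\log(\Gamma/\tau))$.

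For each $h<H$ and $k\le N$, write $\E\exp(\ii t_k\omega_j/s_h)=\rho_je^{2\pi\ii\vartheta_j}$ with $\rho_j\in[0,1]$ and $\vartheta_j\in[0,1)$. Let $\bm a_{hk}$ and $\bm\theta_{hk}$ be the vectors whose $j$-th entries are $\min\{1,b^{-1}\ln(1/\rho_j)\}$ and $\vartheta_j$, respectively, rounded down to multiples of $2^{-b}/n$. The minimum is $1$ if $\rho_j=0$. Let $\kappa_{hk}$ be the fractional part of $-t_kC/(2\pi s_h)$. Finally, for $l=1,\dots,b$ put
\[
\lambda_l\triangleq\exp(-b2^{-l}),\qquad\lambda_{b+l}\triangleq\exp(2\pi\ii2^{-l}).
\]
In the following program the free indices range over $0\le h<H$, $1\le e\le D$, $1\le k\le N$ and $1\le l\le2b$.
\begin{align}
\text{maximize}\quad&\bm r'\bm x-cP\label{m:obj}\\
\text{subject to:}\quad
&M=\bm\mu'\bm x,\quad V=\textstyle\sum_j\sigma_j^2x_j,\quad P\ge0,\quad P\ge M-C\label{m:moments}\\
&u_0+\dots+u_H=1,\quad\textstyle\sum_eu_{he}=u_h,\quad u_H=1\Rightarrow V\le s_H^2\label{m:select}\\
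&u_h=1\Rightarrow s_{h+1}^2\le V\le s_h^2,\ \ A_k=\bm a_{hk}'\bm x,\ \ \Theta_k=\bm\theta_{hk}'\bm x+\kappa_{hk}\label{m:scale}\\
&0\le A_k-d_k-\textstyle\sum_{i=1}^b2^{-i}y_{ki}\le2^{-b},\quad y_{k0}\le d_k\le ny_{k0}\label{m:modulus}\\
&0\le\Theta_k-z_k-\textstyle\sum_{i=1}^b2^{-i}y_{k,b+i}\le2^{-b}\label{m:phase}\\
&w_{k0}=1-y_{k0}\label{m:start}\\
&y_{kl}=0\Rightarrow w_{kl}=w_{k,l-1},\qquad y_{kl}=1\Rightarrow w_{kl}=\lambda_lw_{k,l-1}\label{m:product}\\
&u_{he}=1\Rightarrow\tfrac{M-C}{s_h}\in I_e,\ \ P\ge s_hg_e\bigl(\tfrac{M-C}{s_h},\operatorname{Re}w_{1,2b},\dots,\operatorname{Re}w_{N,2b}\bigr)\label{m:loss}\\
&\bm x,\ u,\ y\text{ binary},\quad z_k\in\{0,\dots,n\}.\label{m:domain}
\end{align}
Each complex variable $w_{kl}$ stands for two real variables in $[-1,1]$, and multiplication by the constant $\lambda_l$ is linear in them. All variables other than $P$ are bounded, and $P\ge0$ is only constrained from below. So each implied relation can be written with $O(1)$ linear inequalities by the usual big-$M$ device.

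\begin{lemma}\label{lem:model}
Suppose the rule is $(\tau/4)$-accurate for $U_h(\bm x)$ whenever $h<H$ and $s_{h+1}\le S(\bm x)\le s_h$. Then \eqref{m:moments}--\eqref{m:domain} is a $(\tau,S_0)$-accurate model of size $O\bigl(N\log(\Gamma/\tau)+(N+D)H\bigr)$.
\end{lemma}

\begin{proof}
The size follows by counting.

Every $\bm x$ has a feasible completion. Select a scale that fits $V$. If it is $H$, set $A_k=\Theta_k=0$; otherwise select an interval containing $(M-C)/s_h$. In both cases $A_k\in[0,n]$ and $\Theta_k\in[0,n+1)$. If $A_k\ge1$, take $y_{k0}=1$, $d_k=A_k$ and zero digits in \eqref{m:modulus}. If $A_k<1$, take $y_{k0}=d_k=0$ and the first $b$ binary digits of $A_k$. In \eqref{m:phase} take the integer part and the first $b$ digits of $\Theta_k$. The $w_{kl}$ are then determined, and have modulus at most one. As there are finitely many binary assignments, $P(\bm x)$ exists.

It remains to show that in \emph{every} feasible completion the least admissible $P$ satisfies \eqref{eq:accurate}. With $Y=\bm\omega'\bm x-C$ we have
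\begin{equation}\label{eq:jensen}
0\le\mathcal L(\bm x)-(M-C)^+=\tfrac12\bigl(\E|Y|-|\E Y|\bigr)\le\tfrac12S(\bm x).
\end{equation}
If $u_H=1$, the least $P$ is $(M-C)^+$ and $S(\bm x)\le s_H\le S_0$, so we are done.

Suppose $u_{he}=1$ with $h<H$, and fix $k$. By independence,
\[
\chi\triangleq\E e^{\ii t_kU_h(\bm x)}=\rho e^{2\pi\ii\vartheta},\qquad
\rho=\prod_{j:x_j=1}\rho_j,\qquad\vartheta=\kappa_{hk}+\sum_j\vartheta_jx_j.
\]
The definitions give $\rho\le e^{-bA_k}$ and $|\vartheta-\Theta_k|\le2^{-b}$. We also have $e^{-bA_k}-\rho\le b2^{-b}$. Indeed, if some selected item has $\rho_j<e^{-b}$, then $A_k\ge1$ and $e^{-bA_k}\le e^{-b}$. Otherwise $\ln(1/\rho)-bA_k\le b2^{-b}$.

If $y_{k0}=1$, then $A_k\ge1$ and $w_{k,2b}=0$, so $|\chi-w_{k,2b}|\le e^{-b}$. If $y_{k0}=0$, then \eqref{m:modulus}--\eqref{m:product} give $w_{k,2b}=\exp(-b\tilde A+2\pi\ii\tilde\Theta)$ for some $\tilde A\ge0$ and $\tilde\Theta$ within $2^{-b}$ of $A_k$ and $\Theta_k$, respectively. In either case,
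\[
|\chi-w_{k,2b}|\le(2b+4\pi)2^{-b}\le\tau/(4\Gamma).
\]
Since $\mathcal L(\bm x)=s_h\E U_h(\bm x)^+$, the lower bound on $P$ in \eqref{m:loss} is within $s_h(\tau/4+\tau/4)\le\tau S(\bm x)$ of $\mathcal L(\bm x)$. By \eqref{eq:jensen}, taking the maximum with $(M-C)^+$ does not increase this error.
\end{proof}

\subsection{Approximation accuracy}

\begin{theorem}\label{thm:main}
Let the item weights be independent with finite variances. For all $0<\tau\le1/2$ and $0<S_0\le\tau S_{\max}$ there is a $(\tau,S_0)$-accurate model of size
\[
O\bigl(\tau^{-2/3}\log(S_{\max}/S_0)\bigr),
\]
where the implied constant is absolute.
\end{theorem}

\begin{proof}
If $S(\bm x)\le s_h$, then $U_h(\bm x)$ has variance at most one. Apply Lemma \ref{lem:model} to the rule of Lemma \ref{lem:rule} with tolerance $\tau/4$. Both $D$ and $N$ are $O(\tau^{-2/3})$, and $\log(\Gamma/\tau)=O(\log(1/\tau))=O(H)$.
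\end{proof}

In particular, $S_0=\tau^2S_{\max}$ gives size $O(\tau^{-2/3}\log(1/\tau))$. Theorem \ref{thm:main} yields the conclusion of \citet[Lemma 5]{RPT} without normality.

\begin{corollary}[Distribution-free global $\varepsilon$-accuracy]\label{cor:global}
Let $0<\varepsilon\le cS_{\max}$ and $\tau=\varepsilon/(2cS_{\max})$. There is an MILP of size $O(\tau^{-2/3}\log(1/\tau))$, with optimal value $\hat Z$, such that $Z^{\mathrm U}\triangleq\hat Z+\varepsilon/2$ and $Z^{\mathrm L}\triangleq\hat Z-\varepsilon/2$ satisfy
\[
0\le Z^{\mathrm U}-Z^\star\le\varepsilon,\qquad0\le Z^\star-Z^{\mathrm L}\le\varepsilon.
\]
Every optimal knapsack $\hat{\bm x}$ of this MILP has $Z(\hat{\bm x})\ge Z^\star-\varepsilon$.
\end{corollary}

\begin{proof}
Take $S_0=\tau^2S_{\max}$. Then $\bm r'\bm x-cP(\bm x)$ is within $c\tau S_{\max}=\varepsilon/2$ of $Z(\bm x)$ for every $\bm x$. Hence $|\hat Z-Z^\star|\le\varepsilon/2$ and $Z(\hat{\bm x})\ge\hat Z-\varepsilon/2$.
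\end{proof}

\subsection{Normal, gamma and lognormal item weights}

Smooth weights admit shorter rules, which can be used in the same program.

\begin{theorem}\label{thm:smooth}
Let $\omega_j=\mu_j+\sigma_j\xi_j$, where the $\xi_j$ are independent copies of a random variable $\xi$ with mean zero and variance one. There is a $(\tau,S_0)$-accurate model of size
\begin{enumerate}
\item[(i)] $O\bigl(\log(1/\tau)\log(S_{\max}/S_0)\bigr)$, if $\xi$ is normal;
\item[(ii)] $O\bigl(\tau^{-1/(\beta+1)-\delta}\log(S_{\max}/S_0)\bigr)$ for every $\delta>0$, if all moments of $\xi$ are finite and $|\E e^{\ii t\xi}|=O(|t|^{-\beta})$ as $|t|\to\infty$, with $\beta>0$.
\end{enumerate}
In (ii) the constant depends only on $\beta$, $\delta$ and the law of $\xi$.
\end{theorem}

The proof is in \ref{app:smooth}. Gamma weights with a common coefficient of variation $c_v$ satisfy (ii) with $\beta=c_v^{-2}$. For $c_v=0.2$ and $c_v=0.1$, the exponent $1/(\beta+1)$ is $1/26$ and $1/101$, respectively. Lognormal weights with a common $c_v$ satisfy (ii) for every $\beta$, because the lognormal density is smooth on $\mathbb R$ with integrable derivatives.

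\subsection{Multivariate normal weights}\label{sec:mvn}

Let the weights be $\bm\omega+\bm\zeta$, where $\bm\omega$ is as before and $\bm\zeta$ is an independent centred normal vector with covariance matrix $\bm\Sigma$. The quantities $\mathcal L$, $S$ and $S_{\max}$ now refer to these weights. Introduce a variable $V_\zeta$ and, following \cite{RPT}, the convex constraint $V_\zeta\ge\bm x'\bm\Sigma\bm x$. Add $V_\zeta$ to $V$ in \eqref{m:moments}, and add $t_k^2V_\zeta/(2bs_h^2)$ to $A_k$ in \eqref{m:scale}. Replace $n$ by $n+t_k^2/(2b)$ in \eqref{m:modulus}.

By the proof of Lemma \ref{lem:model}, every feasible completion computes, within $\tau S_{\max}$, the expected overflow of $\bm\omega'\bm x$ plus an independent centred normal variable of variance $V_\zeta$. By Jensen's inequality this overflow is non-decreasing in $V_\zeta$. Since $V_\zeta=\bm x'\bm\Sigma\bm x$ is feasible, we get $|P(\bm x)-\mathcal L(\bm x)|\le\tau S_{\max}$.

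Corollary \ref{cor:global} therefore holds with one additional convex quadratic constraint. If $\bm\omega$ is deterministic, every knapsack weight is normal, so the rule behind Theorem \ref{thm:smooth}(i) applies and the size is $O(\log^2(1/\tau))$. A fully linear model is obtained by imposing $V_\zeta=\sum_jx_j(\bm\Sigma\bm x)_j$ with $O(n)$ further variables and constraints \citep{Glover}.

\section{A lower bound on the size of the model}\label{sec:lower}

In the normal case, $\bm x$ enters the model of \cite{RPT} only through the mean and the variance. We now show that for generic weights it must enter through many constraints, however many auxiliary variables are allowed. Some limit on precision is needed for such a statement, since the single expression $\sum_j2^jx_j$ determines $\bm x$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following holds for all sufficiently small $\tau$. For each of (i) and (ii) there is an instance with $n=O(\tau^{-8/3})$ independent non-negative weights, each taking at most two values, with the stated property. Here a model has $m$ constraints containing $\bm x$, and the coefficients of $\bm x$ in them are integers of absolute value at most $B$.
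\begin{enumerate}
\item[(i)] Every $(\tau,\tau^2S_{\max})$-accurate model has $m\log_2(nB+1)\ge c_0\tau^{-2/3}$.
\item[(ii)] Every $(\tau,\tau S_{\max})$-accurate model has $m\log_2(nB+1)\ge c_0\tau^{-4/7}$.
\end{enumerate}
\end{theorem}

The proof uses the next lemma, proved in \ref{app:collision}. It finds two small sets of columns with the same sum, only one of which is rich in a certain type of column.

\begin{lemma}\label{lem:collision}
Let $T\ge4$ be an integer and let $R=12T^3$. Let $A$ be a real matrix with $R$ columns of each of $T$ types. Suppose that $A\bm x$ takes at most $2^{T/2}$ values on binary vectors $\bm x$. Then there are a type $i$ and binary vectors $\bm x^+,\bm x^-$ such that
\begin{enumerate}
\item[(a)] $A\bm x^+=A\bm x^-$, and each vector has at most $2R\sqrt T$ ones;
\item[(b)] $\bm x^+$ has at least $4T^3$ ones of type $i$, and $\bm x^-$ has at most $T^3/2$.
\end{enumerate}
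\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $T\ge4$ be a perfect square, $R=12T^3$ and $p=1/(4R\sqrt T)$. For each $i=1,\dots,T$ take $R$ items of type $i$, with weight $T+i$ with probability $p$ and weight zero otherwise. Add $T+1$ deterministic items of weight one, and let $C=2T+1$. Then $n=O(T^4)$ and $S_{\max}^2\le TRp(2T)^2=T^{5/2}$.

Consider a model with $m\log_2(nB+1)\le T/2$, and let $A$ be the matrix of the coefficients of the random items. Each entry of $A\bm x$ takes at most $nB+1$ values, so Lemma \ref{lem:collision} applies. Let $Y_+$ and $Y_-$ be the total weights of $\bm x^+$ and $\bm x^-$.

Two non-zero random weights sum to more than $2T$. So a selection of $k$ random items, $k_i$ of them of type $i$, has weight $T+i$ with probability $k_ip(1-p)^{k-1}$. By (a) we have $kp\le1/2$ for both vectors. Hence (b) gives
\begin{equation}\label{eq:atom}
\Pr(Y_+=T+i)-\Pr(Y_-=T+i)\ge2T^3p-\tfrac12T^3p=\frac1{32\sqrt T}.
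\end{equation}
For an integer-valued $Y$ and an integer $u$,
\begin{equation}\label{eq:second}
\Pr(Y=u)=\E(Y-u+1)^+-2\E(Y-u)^++\E(Y-u-1)^+.
\end{equation}
Add deterministic items to $\bm x^+$ and $\bm x^-$, the same ones to both, so that the remaining capacity is in turn $T+i-1$, $T+i$ and $T+i+1$. This gives three pairs of knapsacks. The model assigns the same value of $P$ to both members of each pair. Let $\eta$ be its largest error on these six knapsacks. By \eqref{eq:second}, the left-hand side of \eqref{eq:atom} is at most $8\eta$. Thus
\begin{equation}\label{eq:eta}
\eta\ge1/(256\sqrt T).
\end{equation}

For (i), take the largest square $T$ with $512\tau T^{3/2}<1$. By (a), all six knapsacks have standard deviation at most $2T$. An accurate model would have $\eta\le\max\{2\tau T,\tau^2T^{5/4}\}=2\tau T$, contradicting \eqref{eq:eta}.

For (ii), take the largest square $T$ with $256\tau T^{7/4}<1$. An accurate model would have $\eta\le\tau T^{5/4}$, again contradicting \eqref{eq:eta}.

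So every accurate model has $m\log_2(nB+1)>T/2$, where $T=\Theta(\tau^{-2/3})$ in (i) and $T=\Theta(\tau^{-4/7})$ in (ii).
\end{proof}

Our own model falls within the scope of this theorem. On these instances $1/p$ is an integer, and the means and variances are multiples of $p^2$. The entries of $\bm a_{hk}$ and $\bm\theta_{hk}$ are multiples of $2^{-b}/n$ in $[0,1]$. After scaling the constraints, we have $B=\tau^{-O(1)}$. At such precision, Theorem \ref{thm:lower}(i) gives size $\Omega(\tau^{-2/3}/\log(1/\tau))$, while Theorem \ref{thm:main} gives $O(\tau^{-2/3}\log(1/\tau))$.

\section{Conclusions}\label{sec:conclusions}

Global $\varepsilon$-accuracy for the SSKP does not require normal weights. Independence and finite variances suffice for an MILP of size $O(\tau^{-2/3}\log(1/\tau))$, compared with $\Theta(\tau^{-2})$ for the normal model of \cite{RPT}. When the error must scale with the standard deviation of each knapsack, this size is optimal up to a factor $O(\log^2(1/\tau))$ at polynomial precision. Under the purely absolute criterion, our bounds place the exponent between $4/7$ and $2/3$, and we have not determined it.

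These results concern the number of constraints and auxiliary variables, and we make no claim about solution times. The constants have not been optimised, the constraints containing $\bm x$ are dense, and big-$M$ constraints may give weak relaxations. A computational comparison is left for future work.

\appendix

\section{Proof of Lemma \ref{lem:sparse}}\label{app:sparse}

We use the following theorem of \cite{Spencer}; see \cite{LM} for a polynomial-time randomised construction. If $G$ is a real $M\times\nu$ matrix with entries in $[-1,1]$ and $M\ge\nu$, then some $\chi\in\{-1,1\}^\nu$ has $\|G\chi\|_\infty=O(\sqrt{\nu\ln(2M/\nu)})$.

Keep the terms of $f$ with $k\le K$. Discard those with $k>K^2$, at a cost of at most $K^{-2}$. Split the rest into blocks $n_a<k\le2n_a$, where $n_a=2^aK$ and $0\le a<\log_2K$.

Fix a block. By Bernstein's inequality, a cosine polynomial $g$ of degree at most $2n_a$ has $\|g'\|_\infty\le4\pi n_a\|g\|_\infty$. So $\|g\|_\infty$ is at most twice the maximum of $|g|$ on $16n_a$ equally spaced points of a period.

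We halve the block $2a$ times. After $r$ halvings it has $\nu=2^{-r}n_a$ terms, some possibly zero, with coefficients at most $2^rn_a^{-2}$ in absolute value. Apply Spencer's theorem to the values of these terms at the $16n_a$ points. This gives signs for which the signed sum of the terms has uniform norm
\[
O\Bigl(2^rn_a^{-2}\sqrt{\nu(r+1)}\Bigr)=O\bigl(n_a^{-3/2}2^{r/2}\sqrt{r+1}\bigr).
\]
Adding or subtracting this signed sum cancels the larger sign class and doubles the smaller one. This completes the next halving.

After $2a$ halvings at most $2^{-a}K$ terms remain. The accumulated error is
\[
O\bigl(n_a^{-3/2}2^a\sqrt{a+1}\bigr)=O\bigl(K^{-3/2}2^{-a/2}\sqrt{a+1}\bigr).
\]
Summing over $a$, the blocks contribute at most $2K$ terms and error $O(K^{-3/2})$. \hfill$\Box$

\section{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}

For $S(\bm x)>0$ let $X=(\bm\omega'\bm x-\bm\mu'\bm x)/S(\bm x)$. Put $\eta=\tau/8$. Suppose that $R,T\ge1$ satisfy, for all such $\bm x$,
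\begin{equation}\label{eq:RT}
\E(|X|-R)^+\le\eta,\qquad|\E e^{\ii tX}|\le\eta T\quad\text{for }|t|\ge T.
\end{equation}
The variables to which Lemma \ref{lem:model} applies the rule have the form $U=m+sX$ with $1/2\le s\le1$. We use three intervals.

If $|m|\ge R$, then $0\le\E U^+-m^+\le\E(|X|-R)^+\le\eta$, and we use $m^+$.

If $|m|\le R$, consider the triangle wave
\[
\Lambda(y)=\dist(y,4R\mathbb Z)=R-\frac{8R}{\pi^2}\sum_{k\ge1\text{ odd}}\frac1{k^2}\cos\frac{\pi ky}{2R}.
\]
Since $0\le|y|-\Lambda(y)\le2(|y|-2R)^+$, the expectation $\E\Lambda(U)$ is within $2\eta$ of $\E|U|$. For $k>K\triangleq\lceil2RT\rceil$ we have $s\pi k/(2R)\ge T$. So these terms contribute at most $8R\eta T/(\pi^2K)\le\eta$ to $\E\Lambda(U)$, and we drop them.

The resulting rule approximates $\E U^+$ within $3\eta/2\le\tau/4$. It has $N=O(RT)$, $D=3$ and $\Gamma\le R$. Lemma \ref{lem:model} gives a model of size
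\begin{equation}\label{eq:smoothsize}
O\bigl(RT\log(RS_{\max}/S_0)\bigr).
\end{equation}

In case (i), $X$ is standard normal, so \eqref{eq:RT} holds with $R,T=O(\sqrt{\log(1/\tau)})$.

In case (ii), write $X=\sum_j\lambda_j\xi_j$ with $\sum_j\lambda_j^2=1$. The inequality of \cite{Rosenthal} states that, for independent centred $X_j$ and $p>2$,
\[
\E\Bigl|\sum_jX_j\Bigr|^p\le C_p\Bigl(\sum_j\E|X_j|^p+\bigl(\textstyle\sum_j\E X_j^2\bigr)^{p/2}\Bigr).
\]
Hence $\E|X|^p\le C_p(\E|\xi|^p+1)$. Since $\E(|X|-R)^+\le R^{1-p}\E|X|^p$, a large $p$ allows $R=O(\tau^{-\delta})$.

Next let $\phi(t)=\E e^{\ii t\xi}$. We have $|\phi(t)|<1$ for $t\ne0$, since otherwise $|\phi|$ would be periodic and could not decay. The function $(|\phi(t)|^{-2/\beta}-1)/t^2$ is therefore continuous on $t\ne0$ with values in $(0,\infty]$. It tends to $1/\beta$ at zero and has a positive lower limit at infinity. So it is bounded below by some $a>0$, and
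\[
|\E e^{\ii tX}|\le\prod_j(1+a\lambda_j^2t^2)^{-\beta/2}\le(1+at^2)^{-\beta/2}.
\]
Thus $T=O(\tau^{-1/(\beta+1)})$ suffices. Substituting into \eqref{eq:smoothsize} proves both cases. \hfill$\Box$

\section{Proof of Lemma \ref{lem:collision}}\label{app:collision}

Call a set of columns \emph{dissociated} if its subset sums are distinct, as is usual in additive combinatorics \citep{TV}. By hypothesis, such a set has at most $T/2$ members. If $\mathcal D$ is a maximal dissociated subset of a set $\mathcal E$, then each column of $\mathcal E$ is a $\{0,\pm1\}$-combination of the columns of $\mathcal D$. Indeed, adjoining a further column creates two disjoint subsets with equal sums, and one of them must contain that column.

\paragraph{Reserving columns}
Choose $\mathcal D_1,\dots,\mathcal D_{T^2}$ in turn, each a maximal dissociated subset of the columns not yet chosen. Together they contain at most $T^3/2$ columns. Among the other columns, take a set $\mathcal E$ with exactly $R'=R-\lfloor T^3/2\rfloor$ columns of each type. Let $\mathcal D_0$ be a maximal dissociated subset of $\mathcal E$, of size $d\le T/2$. Then $A_{\mathcal E}=A_{\mathcal D_0}G$ for a matrix $G$ with $d$ rows and entries in $\{0,\pm1\}$. Moreover, each column of $\mathcal D_0$ is a $\{0,\pm1\}$-combination of $\mathcal D_l$, for every $l\ge1$.

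\paragraph{A real relation}
Let $\bar G$ be the $d\times T$ matrix obtained by summing the columns of $G$ of each type. Let $\Pi$ be the orthogonal projection onto its kernel. The trace of $\Pi$ is at least $T/2$, so $\Pi_{ii}\ge1/2$ for some $i$. The $i$-th column $\bm v$ of $\Pi$ satisfies
\[
\bar G\bm v=0,\qquad v_i\ge\tfrac12,\qquad\|\bm v\|_2\le1,\qquad\|\bm v\|_1\le\sqrt T.
\]

\paragraph{Rounding}
For a column $j\in\mathcal E$ of type $k$, let $\varsigma_j=1$ if $v_k\ge0$, and $\varsigma_j=-1$ otherwise. Write $\circ$ for the entrywise product. Consider the polytope of all $\bm y\in[0,1]^{\mathcal E}$ with
\[
G(\bm\varsigma\circ\bm y)=0,\qquad\sum_jy_j=R'\|\bm v\|_1,\qquad\sum_{j\text{ of type }i}y_j=R'v_i.
\]
It contains the point that equals $|v_k|$ on the columns of type $k$. It is defined by $d+2$ equations, so it has a vertex $\bm y$ with at most $d+2\le T$ fractional entries.

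Put $\bm z^0=\bm\varsigma\circ\lfloor\bm y\rfloor$. This vector has at most $R\sqrt T$ non-zero entries. Its entries of type $i$ are non-negative, and at least $R'/2-T\ge4T^3$ of them equal one. The vector $G\bm z^0$ is integral. It equals $-G(\bm\varsigma\circ(\bm y-\lfloor\bm y\rfloor))$, so its $\ell_1$ norm is at most $dT\le T^2$.

\paragraph{Correction}
It follows that $A_{\mathcal E}\bm z^0=A_{\mathcal D_0}G\bm z^0$ is a sum of at most $T^2$ signed columns of $\mathcal D_0$, with repetitions. Express the $l$-th summand as a $\{0,\pm1\}$-combination of $\mathcal D_l$, and subtract these combinations from $\bm z^0$. The sets $\mathcal E,\mathcal D_1,\dots,\mathcal D_{T^2}$ are disjoint. So the result is a $\{0,\pm1\}$-vector $\bm z$ with $A\bm z=0$, which agrees with $\bm z^0$ on $\mathcal E$ and has at most $T^3/2$ further non-zero entries.

Let $\bm x^+$ and $\bm x^-$ be the positive and negative parts of $\bm z$. Property (a) holds because $R\sqrt T+T^3/2\le2R\sqrt T$. Property (b) holds because the negative entries of type $i$ come only from the correction. \hfill$\Box$

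\end{document}
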